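# Lower Bounds for Best $L_1$ Isotonic Regression, $p\nearrow 1$

Claude

*Autonomous unpublished manuscript*

**Abstract:** $L_1$ isotonic regression need not be unique, and Stout considered selecting the limit of the $L_p$ regressions as $p$ increases to 1. He mentioned two ways to find it: take $p$ close to 1, or compare successive Taylor coefficients of the error at $p=1$. We give lower bounds for both, for $n$ integer values in $[0,h]$ with integer weights at most $W$. For large $n$ and $h\ge n^2$, the $L_p$ regression can miss its limit by a fifth of the data range for every $p\le 1-(hW)^{-\Omega(n)}$, whereas from above an inverse polynomial distance suffices. For every $h\ge3$ the Taylor expansion may be needed to order $\lfloor\log_2(h-1)\rfloor$. This order suffices for all $h\ge 3$ and all dags if and only if $\log_2 3,\log_2 5,\log_2 7,\ldots$ are algebraically independent, which follows from Schanuel's conjecture. Finally, for weighted data in binary, computing the limit on arbitrary dags and approximating it to a tenth of the data range on linear orders are both polynomial-time equivalent to finding the sign of $\sum c_i(\ln m_i)^k$, with $k$ in unary.

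## 1 Introduction

Let $G=(V,E)$ be a dag of $n$ vertices, with data $f$ and positive weights $w$. A function $g$ on $V$ is *isotonic* if $g(u)\le g(v)$ whenever $u\prec v$. For $p>0$, an *$L_p$ isotonic regression* is an isotonic function minimizing
$$E_p(g)=\sum_{v\in V}w(v)\,|f(v)-g(v)|^p .$$
For $p=1$ there may be many minimizers. Stout [12] studied two ways of choosing a best one: the limit $\mathsf{strict}_{\downarrow1}$ as $p\searrow1$, and the limit $\mathsf{strict}^{\uparrow1}$ as $p\nearrow1$.

The limit from above goes back to Jackson [6]. It is determined by the first-order term of the error [7], and [12] approximates it efficiently. For the limit from below, [12] leaves the algorithmic question open even on linear orders. It suggests breaking ties with further Taylor terms, and notes that taking $p$ near 1 would require an algorithm for $p<1$. It gives no bound on the number of terms or on how near $p$ must be, and we know of none elsewhere.

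Table 1 shows that the two limits behave very differently. Our lower bounds are unconditional. The matching upper bound on the number of terms uses the following statement.

> **(H)** No nonzero homogeneous polynomial with rational coefficients vanishes at the logarithms of distinct primes. Equivalently, $\log_2 3,\log_2 5,\log_2 7,\ldots$ are algebraically independent.

This follows from Schanuel's conjecture. A formalized proof of that conjecture, not yet refereed, was announced by OpenAI in December 2026 (see [8, Remark 1]). We keep (H) as an explicit hypothesis.

| | $p\searrow1$ | $p\nearrow1$ |
|---|---|---|
| distance of $p$ from 1 | inverse polynomial suffices (Theorem 1) | $(hW)^{-\Omega(n)}$ may be needed when $h\ge n^2$ (Theorem 2) |
| order of the expansion | 1 suffices [6, 7] | $\lfloor\log_2(h-1)\rfloor$ may be needed (Theorem 3), and suffices given (H) (Theorem 5) |

*Table 1: Integer data in $[0,h]$, $h\ge3$, with integer weights at most $W$.*

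Section 2 gives definitions and Section 3 treats convergence. Section 4 constructs linear orders that need many Taylor terms and identifies the complexity of $\mathsf{strict}^{\uparrow1}$. Section 5 gives the upper bound for general dags, Section 6 concludes, and the Appendix shows that (H) is necessary.

## 2 Definitions

Throughout, data values are integers and weights are positive integers. Where $h$ and $W$ appear, the values lie in $[0,h]$ and the weights are at most $W$. For a weighted multiset $S$, the set of constants minimizing $E_p$ is $\mathsf{mid}_p(S)$.

Finding $\mathsf{mid}_p(S)$ is the special case of non-increasing data on a linear order. Indeed, for such data and any isotonic $g$, the intervals with endpoints $f(v)$ and $g(v)$ intersect pairwise, so they share a point $y$. The constant $y$ has no larger error than $g$ at any vertex, and has smaller error wherever $g\ne y$. Thus all regressions of such data are constant.

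A *candidate* is an isotonic function whose values are data values. For $0<p<1$ every regression is a candidate. Otherwise, take a value of the regression that is not a data value, and move all vertices having that value slightly up or down. The error is strictly concave in the displacement, so one direction reduces it.

A *Dirichlet polynomial* is a finite sum $D(p)=\sum_{m\ge1}c_m m^p$ with integer coefficients. Its *order* is the multiplicity of its zero at $p=1$. Since
$$D^{(j)}(1)=\sum_m c_m m(\ln m)^j,$$
the Vandermonde determinant shows that a nonzero $D$ with $t$ terms has order at most $t-1$.

There are finitely many candidates, and their errors are Dirichlet polynomials. Hence the set of $L_p$ regressions is the same for all $p<1$ sufficiently close to 1. This set is $\mathsf{strict}^{\uparrow1}$, written $\mathsf{mid}^{\uparrow1}(S)$ for a multiset. By continuity its members are $L_1$ regressions.

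Writing $e_v=|f(v)-g(v)|$, we have
$$E_{1-\epsilon}(g)=\sum_{j\ge0}M_j(g)\frac{\epsilon^j}{j!},\qquad M_j(g)=(-1)^j\sum_{e_v\ne0}w(v)\,e_v(\ln e_v)^j .$$
Thus the first-order term favors the larger value of $\sum w(v)e_v\ln e_v$. (The inequality displayed in [12, §4.2] is reversed, though the examples there follow this rule.)

Let $C_j$ be the set of candidates for which $(M_0,\ldots,M_j)$ is lexically smallest. The sets $C_j$ decrease to $\mathsf{strict}^{\uparrow1}$. The *depth* of the data is the least $j$ with $C_j=\mathsf{strict}^{\uparrow1}$. A difference of two errors has at most $2n$ terms, so the depth is at most $2n-1$.

For example, the unweighted multiset $\{0,1,3,3,4,5,5,5\}$ has $C_0=\{3,4\}$ and $E_p(4)-E_p(3)=(2-2^p)^2$. Its depth is 2.

Our constructions use, for $x,y\ge0$,
$$\varphi_{x,y}(p)=x^p+y^p-(x+y)^p,\qquad \eta(x,y)=(x+y)\ln(x+y)-x\ln x-y\ln y .$$
These satisfy $\varphi_{x,y}(1-\epsilon)=\epsilon\,\eta(x,y)+O(\epsilon^2)$. The function $\eta$ vanishes when $xy=0$, and otherwise is positive and increasing in each argument. Also $\eta(x,y)\le(x+y)\ln2$, with equality when $x=y$.

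## 3 Convergence

### 3.1 $\mathsf{strict}_{\downarrow1}$

Rates of convergence from above were studied by Egger and Taylor [3], and a polynomial bound for isotonic regression is stated in [12]. We prove a version here for comparison.

**Theorem 1.** *Let $h\ge1$, $0<\delta\le1$ and $\Lambda=\ln(4h/\delta)$. On any dag, if*
$$0<p-1\le\min\left\{\frac1{3nW\Lambda},\ \frac{\delta}{3h\Lambda^2}\right\},$$
*then the $L_p$ regression is within $\delta$ of $\mathsf{strict}_{\downarrow1}$ at every vertex.*

**Proof:** For $p>1$ the regression value at $v$ is $\max_U\min_L\mathsf{mid}_p(U\cap L)$, where $U$ and $L$ range over the upper and lower sets containing $v$ [10]. It therefore suffices to treat a multiset of total weight $N\le nW$. Let $\epsilon=p-1$. The $L_p$ mean is the root of the increasing function
$$F(y)=\sum w(v)\operatorname{sgn}(y-f(v))\,|y-f(v)|^\epsilon .$$
Put
$$I(y)=\sum w(v)\operatorname{sgn}(y-f(v)),\qquad J(y)=\sum w(v)\operatorname{sgn}(y-f(v))\ln|y-f(v)| .$$
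Jackson's limit $\mu$ is the median if that is unique, and otherwise is the root of $J$ inside the interval of medians.

Choose $y\in[\mu+\delta/2,\mu+\delta]$ at distance at least $\delta/4$ from every integer. All the logarithms in $J(y)$ have absolute value at most $\Lambda$, so
$$F(y)\ge I(y)+\epsilon J(y)-N\epsilon^2\Lambda^2 .$$
The number $I(y)$ is a nonnegative integer. If $I(y)\ge1$ then $F(y)\ge1-\frac13-\frac19>0$. If $I(y)=0$ then $y$ is inside the interval of medians, where $J'\ge N/h$. In that case $J(y)\ge N\delta/(2h)$, and again $F(y)>0$. Thus the root is less than $\mu+\delta$, and by symmetry it exceeds $\mu-\delta$. $\Box$

### 3.2 $\mathsf{strict}^{\uparrow1}$

From below, $p$ may need as many digits as the entire input, up to a constant factor. The case $W=1$ of the next theorem is unweighted data.

**Theorem 2.** *There is an $\alpha>0$ with the following property. For all sufficiently large $n$ and all integers $h\ge n^2$ and $W\ge1$, there is a weighted multiset $S$ of at most $n$ elements such that, with $\Delta=\lfloor h/5\rfloor$,*
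$$\mathsf{mid}^{\uparrow1}(S)=\{\Delta\},\qquad\text{but}\qquad \mathsf{mid}_p(S)=\{2\Delta\}\ \text{ for all }\ 0<p\le1-(hW)^{-\alpha n}.$$

**Proof:** We construct the multiset in $[-\Delta,4\Delta]$, with competing values $0$ and $\Delta$, and then translate it by $\Delta$. The first-order term will favor 0 by a tiny amount, while a large second-order term favors $\Delta$.

Let $\rho(\xi,p)=\varphi_{\xi,1}(p)/(2-2^p)$. The denominator has a simple zero at $p=1$, where the numerator also vanishes. Hence $\rho$ extends analytically to a neighborhood of $[\frac12,1]\times[0,1]$. Fix a positive integer $A$ bounding $|\partial\rho/\partial p|$ on this rectangle. For $\Delta/2\le x\le\Delta$,
$$\varphi_{x,\Delta}(p)=\Delta^p(2-2^p)\,\rho(x/\Delta,p),\qquad \rho(x/\Delta,1)=\frac{\eta(x,\Delta)}{2\Delta\ln2}\in(0,1].$$
Let $t$ be the largest integer for which $u=(20A+14)t$ satisfies $19u\le n$. Then $t=\Theta(n)$.

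*The first-order term.* Let $X$ be the set of integers $x\in[\Delta/2,\Delta]$ such that $x+\Delta$ is prime. The numbers $\eta(x,\Delta)$, $x\in X$, are linearly independent over $\mathbb Q$. Indeed, when they are written in terms of logarithms of primes, the prime $x+\Delta$ exceeds $\Delta$ and so occurs only in $\eta(x,\Delta)$.

Consider the integer vectors $(b_x)_{x\in X}$ with exactly $t$ nonzero entries, each in $[1,W]$. By the prime number theorem $|X|\ge h^{5/6}$ for large $h$. Since $t\le\sqrt h$, the number of vectors is
$$Q=\binom{|X|}{t}W^t\ge(hW)^{t/3}.$$
Their sums $\sum b_x\rho(x/\Delta,1)$ are distinct and lie in $[0,tW]$. Subtracting two vectors whose sums are closest gives integers $a_x$, at most $2t$ of them nonzero, with $|a_x|\le W$ and
$$0<\gamma:=\sum_x a_x\,\rho(x/\Delta,1)\le\frac{tW}{Q-1}.$$

*The second-order term.* Define
$$D(p)=\sum_x a_x\varphi_{x,\Delta}(p)-(2A+1)\,tW\Delta^p(2-2^p)^2 .$$
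The quotient $D(p)/(\Delta^p(2-2^p))$ tends to $\gamma$ as $p\nearrow1$, so $D(p)>0$ just below 1. On the other hand, $2-2^p\ge1-p$ on $[0,1]$, so the quotient is at most
$$\gamma+2AtW(1-p)-(2A+1)tW(1-p)=\gamma-tW(1-p).$$
Thus $D(p)<0$ whenever $1-p>1/(Q-1)$. For a suitable constant $\alpha>0$ this covers all $0<p\le1-(hW)^{-\alpha n}$.

*The data.* A pair of unit-weight values $\{0,\Delta+x\}$ contributes $\varphi_{x,\Delta}$ to $E_p(\Delta)-E_p(0)$, and a pair $\{-x,\Delta\}$ contributes $-\varphi_{x,\Delta}$. Moreover
$$\Delta^p(2-2^p)^2=3\varphi_{\Delta,\Delta}-\varphi_{2\Delta,\Delta}-\varphi_{3\Delta,\Delta}.$$
We therefore obtain $E_p(\Delta)-E_p(0)=D(p)$ from at most $2t$ pairs of weights $|a_x|$ and $5(2A+1)t$ pairs of weight $W$. These are at most $u$ elements, all in $[-\Delta,4\Delta]$.

Add $9u$ elements of weight $W$ at 0 and another $9u$ at $\Delta$. The difference $D$ is unchanged, and there are at most $19u\le n$ elements. For $0<p<1$,
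$$E_p(0)\le9uW\Delta^p+uW(4\Delta)^p\le13uW\Delta^p .$$
Every data value other than $0$ and $\Delta$ is at distance at least $\Delta/2$ from $[0,\Delta]$. Its error is thus at least $9uW(\Delta^p+(\Delta/2)^p)\ge13.5\,uW\Delta^p$. Only $0$ and $\Delta$ can be optimal, and the sign of $D$ decides between them. $\Box$

For data of depth at most 1, the Lang–Waldschmidt conjecture implies that the exponent is optimal up to a constant factor. That conjecture (see [4]) bounds a nonzero sum $\sum_{i=1}^r b_i\ln a_i$, with positive integers $a_i$ and nonzero integers $b_i$, below in absolute value by $\kappa^r\prod|a_ib_i|^{-2}$ for a constant $\kappa>0$. Consider the difference in error between a member of $\mathsf{strict}^{\uparrow1}$ and a candidate outside it. Its first nonzero Taylor coefficient then has magnitude at least $(nhW)^{-O(n)}$, while its first two derivatives are at most $(nhW)^{O(1)}$ on $[0,1]$. So the limit is reached once $1-p\le(nhW)^{-O(n)}$.

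## 4 Linear Orders

On a linear order, choices between medians at different scales can be forced to agree. This lets us prescribe the difference in error between the only two candidates that survive the first-order term.

Let $D=\sum_{i=1}^t c_i\varphi_{x_i,d_i}$, where $t\ge1$, the $c_i$ are nonzero integers, and $x_i,d_i$ are positive integers. Put $T=\sum_{i=1}^t|c_i|(x_i+d_i)$, choose a positive integer $z$, and let $B=2Tz$. Add two terms that cancel:
$$c_0=-T,\qquad c_{t+1}=T,\qquad x_0=d_0=x_{t+1}=d_{t+1}=z .$$

Place intervals $[a_i,b_i]$ of length $d_i$ as follows. Start with $a_0=z$. If $d_{i+1}\ge d_i$ let $a_{i+1}=a_i$, and otherwise let $b_{i+1}=b_i$. Both sequences of endpoints are nondecreasing, and $a_{i+1}<b_i$.

The data consist of blocks $0,\ldots,t+1$ in order, each with three vertices:

| | values | weights |
|---|---|---|
| $c_i>0$ | $b_i+x_i,\quad b_i,\quad a_i$ | $c_i,\quad B,\quad B+c_i$ |
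| $c_i<0$ | $b_i,\quad a_i,\quad a_i-x_i$ | $B-c_i,\quad B,\quad -c_i$ |

Let $g^-$ be the candidate equal to $a_i$ on each block $i$, and let $g^+$ be the one equal to $b_i$.

**Lemma 1.** *For these data, $C_1\subseteq\{g^-,g^+\}$ and $E_p(g^+)-E_p(g^-)=D(p)$.*

**Proof:** Block $i$ is decreasing and its interval of medians is $[a_i,b_i]$. Its $L_1$ error is therefore minimized exactly by the constants $y_i\in[a_i,b_i]$. Since $g^-$ attains all of these minima at once, every member of $C_0$ has this form, with integers $y_0\le\cdots\le y_{t+1}$.

Apart from a term independent of $y_i$, the $L_p$ error of block $i$ is
$$B\,\varphi_{b_i-y_i,\;y_i-a_i}+\begin{cases}c_i\,\varphi_{b_i+x_i-y_i,\;y_i-a_i}&c_i>0,\\ |c_i|\,\varphi_{b_i-y_i,\;y_i-a_i+x_i}&c_i<0.\end{cases}$$
In both cases, changing $y_i$ from $a_i$ to $b_i$ adds $c_i\varphi_{x_i,d_i}$. Summing over the blocks gives the formula for $E_p(g^+)-E_p(g^-)$.

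Up to an additive constant, $M_1$ is the sum of the displayed expressions with $\eta$ in place of $\varphi$. Call this sum the cost. All of its terms are nonnegative.

- For $g^-$ and for $g^+$, one end block costs $2Tz\ln2$, the other costs 0, and the remaining blocks together cost at most $T\ln2$. The total is at most $3Tz\ln2$.
- If some $y_i$ lies strictly between $a_i$ and $b_i$, the cost is at least $B\eta(1,1)=4Tz\ln2$.
- Suppose every $y_i$ is an endpoint of its interval. Since $a_{i+1}<b_i$, the choice $y_i=b_i$ forces $y_{i+1}=b_{i+1}$. Thus any such candidate other than $g^\pm$ has $y_0=a_0$ and $y_{t+1}=b_{t+1}$. Its two end blocks already cost $4Tz\ln2$.

Hence only $g^-$ and $g^+$ can belong to $C_1$. $\Box$

**Theorem 3.** *For every $k\ge1$ there are data of depth $k$ on a linear order of $3k+6$ vertices, with values in $[0,2^k+1]$ and weights $O(4^k)$.*

**Proof:** Since $\varphi_{2^j,2^j}(p)=2^{jp}(2-2^p)$,
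$$D(p)=(2^p-2)^{k-1}(2-2^p)=\sum_{j=0}^{k-1}\binom{k-1}{j}(-2)^{k-1-j}\,\varphi_{2^j,2^j}(p).$$
Apply the construction with $z=1$, listing the terms by decreasing $j$. Here $T=2^{2k-1}$, so the weights are $O(4^k)$.

Block 0 has values $2,1,0$. The term $j=k-1$ has coefficient $+1$, so its block has values $2^k+1,\ b,\ 1$, where $b=2^{k-1}+1$. Every later interval has right endpoint $b$. The block for $j\le k-2$ lies in $[b-2^{j+1},b+2^j]$, and the last block lies in $[b-1,b+1]$. All values are therefore in $[0,2^k+1]$.

Since $D$ has order $k$, the candidates $g^-$ and $g^+$ agree in $M_0,\ldots,M_{k-1}$ and differ in $M_k$. By Lemma 1, both belong to $C_{k-1}$, and $C_k$ consists of just one of them. $\Box$

Together with the bound $2n-1$ from Section 2, this shows unconditionally that the largest depth on $n$ vertices is $\Theta(n)$. If each vertex $v$ is replaced by $w(v)$ consecutive copies, the same proof gives unweighted data of depth $k$ on $O(k4^k)$ vertices.

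The construction also applies to arbitrary methods of finding $\mathsf{strict}^{\uparrow1}$. Let LOGSIGN be the following problem. Given integers $c_i$ and positive integers $m_i$ in binary, and $k\ge1$ in unary, decide whether $\sum c_i(\ln m_i)^k$ is negative, zero or positive.

The case $k=1$ is the comparison of products of integer powers studied by Etessami, Stewart and Yannakakis [4]. They solve it in polynomial time assuming either the Lang–Waldschmidt conjecture or Baker's refinement of the abc conjecture. We know of no unconditional polynomial-time algorithm even for that case.

**Theorem 4.** *For values and weights given in binary, the following are equivalent under polynomial-time Turing reductions:*

1. *LOGSIGN;*
2. *finding a member of $\mathsf{strict}^{\uparrow1}$ on an arbitrary dag;*
3. *for nonconstant data on a linear order, finding the value of some member of $\mathsf{strict}^{\uparrow1}$ at the first vertex, with error less than $(\max f-\min f)/10$.*

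**Proof:** Problem 3 clearly reduces to problem 2.

*Problem 2 reduces to problem 1.* We use the standard layered formulation for nonconvex losses [1, 5]. Let $s_1<\cdots<s_\ell$ be the data values, and represent a candidate $g$ by the set $\{(v,j):j\ge2,\ g(v)\ge s_j\}$. The sets that arise are those closed under $(v,j)\to(v,j-1)$ for $j>2$, and under $(u,j)\to(v,j)$ for edges $(u,v)$. Give $(v,j)$ the cost
$$w(v)\bigl(|f(v)-s_j|^p-|f(v)-s_{j-1}|^p\bigr).$$
A closed set of minimum cost is an $L_p$ regression, and it can be found by one minimum cut [9].

Run the Edmonds–Karp algorithm [2] symbolically, ordering Dirichlet polynomials by their values just below $p=1$. The algorithm only adds, subtracts and compares, and it makes polynomially many augmentations whatever the capacities. Every base $m$ is a difference of two data values, so each polynomial has at most $n^2$ terms. An augmentation at most doubles the largest coefficient, so bit lengths remain polynomial.

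Each comparison is decided by the first nonzero derivative at 1, which takes at most $n^2$ calls to LOGSIGN. The symbolic run agrees with the numerical run for all $p<1$ sufficiently close to 1. Its output is therefore in $\mathsf{strict}^{\uparrow1}$.

*Problem 1 reduces to problem 3.* We first show how to find the sign, just below 1, of a nonzero $D=\sum c_mm^p$ with $D(1)=0$. Put $\psi_m(p)=m-m^p$. Then
$$D=-\sum c_m\psi_m,\qquad\psi_1=0,\qquad\psi_{2x}=2\psi_x+\varphi_{x,x},\qquad\psi_{x+1}=\psi_x+\varphi_{x,1}.$$
Following the binary digits of each $m$ expresses $D$ as an integer combination of functions $\varphi_{x,d}$ in polynomial time.

Apply the construction with $z=T$. Since $b_{t+1}\le a_0+\sum_{i=0}^{t+1}d_i\le4T$, all values lie in $[0,5T]$. At the first vertex $g^+-g^-=T$. An answer to problem 3 thus identifies which of $g^\pm$ is optimal, and by Lemma 1 this gives the sign of $D$.

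Now let $\sigma=\sum c_i(\ln m_i)^k$ and $P=\prod m_i$, and define
$$R(p)=\sum_i c_i(P/m_i)^k(m_i-m_i^p)^k .$$
Then $R(1-\epsilon)=P^k\sigma\epsilon^k+O(\epsilon^{k+1})$. Just below 1, the polynomial $R^2-(2-2^p)^{2k+1}$ is positive if $\sigma\ne0$ and negative if $\sigma=0$. In the first case $R$ has the sign of $\sigma$. Both polynomials vanish at 1 and can be expanded in polynomial time, so two calls determine the sign of $\sigma$. $\Box$

Given (H), LOGSIGN is decidable. Expand $\sigma$ as a polynomial in logarithms of primes, and if that polynomial is nonzero, evaluate it to increasing precision. This gives an algorithm for $\mathsf{strict}^{\uparrow1}$ on every dag, though without a time bound.

## 5 General Dags

Let $K(h)$ be the largest depth of integer data in $[0,h]$, over all dags and all positive integer weights.

**Theorem 5.** *For all $h\ge3$, $K(h)\ge\lfloor\log_2(h-1)\rfloor$. Equality holds for all $h\ge3$ if and only if (H) is true.*

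**Proof:** The inequality follows from Theorem 3, and the necessity of (H) is Theorem 6 in the Appendix. For sufficiency we first bound the order of a Dirichlet polynomial, and then show that errors equal to $h$ can be ignored.

*Given (H), a nonzero $D=\sum_{m\le H}c_mm^p$ has order at most $\log_2H$.* For each prime $q\le H$ put $Y_q=q^s-1$, and let $\nu_q(m)$ be the exponent of $q$ in $m$. Then
$$D(1+s)=\sum_m c_mm\prod_q(1+Y_q)^{\nu_q(m)}.$$
As a formal polynomial in the $Y_q$, the right side is nonzero and has degree at most $\log_2H$. Let $F$ be its lowest nonzero homogeneous part, of degree $j$. Since $Y_q=s\ln q+O(s^2)$,
$$D(1+s)=F(\ln2,\ln3,\ldots)\,s^j+O(s^{j+1}).$$
By (H) the coefficient of $s^j$ is nonzero.

*All members of $C_1$ have the same coefficient of $h^p$ in their error.* Call $(u,v)$ a violating pair if $u\prec v$ and $f(u)>f(v)$. Consider the linear program
$$\min\sum w(v)e_v\quad\text{subject to}\quad e\ge0,\qquad e_u+e_v\ge f(u)-f(v)\ \text{ for all violating pairs}.$$
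The errors of any isotonic $g$ are feasible, and a pair's constraint is tight only if $g(u)=g(v)\in[f(v),f(u)]$. Conversely, for feasible $e$, the isotonic function $g(v)=\max_{u\preceq v}(f(u)-e_u)$ has errors at most $e$. So the optimum is the $L_1$ regression error.

Fix an optimal dual solution $(\lambda_{uv})$, and call a pair *active* if $\lambda_{uv}>0$. By complementary slackness, a candidate is in $C_0$ exactly when two conditions hold: every active pair is tight, and at each vertex with nonzero error the incident $\lambda$'s sum to its weight. For $g\in C_0$, let $y_{uv}$ be its common value on an active pair. Then
$$E_p(g)=\sum\lambda_{uv}\bigl[(f(u)-y_{uv})^p+(y_{uv}-f(v))^p\bigr],$$
$$M_1(g)=\text{const}+\sum\lambda_{uv}\,\eta\bigl(f(u)-y_{uv},\,y_{uv}-f(v)\bigr).$$
The coefficient of $h^p$ is the sum of $\lambda_{uv}$ over active pairs with $f(u)=h$, $f(v)=0$ and $y_{uv}\in\{0,h\}$. We show that this set of pairs is the same for all $g\in C_1$.

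Let $g,g'\in C_1$, and suppose that $g=0$ on such a pair. The set $Z$ on which $g=0$ is a lower set, and no active pair has exactly one vertex in it. Let $g''$ be 0 on $Z$ and equal to $g'$ elsewhere. It is a candidate and satisfies complementary slackness, so $g''\in C_0$.

Every active pair in $Z$ has $f(v)=0$, so its $\eta$ term vanishes for $g''$. Since $M_1(g')\le M_1(g'')$, these terms also vanish for $g'$. Hence $g'$ is 0 or $h$ on the given pair. The case where $g=h$ on the pair is symmetric.

Finally, let $k=\lfloor\log_2(h-1)\rfloor\ge1$. The difference of the errors of two members of $C_k$ involves only $m\le h-1$, and its derivatives at 1 vanish through order $k$. By the first step it is identically zero. Thus $C_k=\mathsf{strict}^{\uparrow1}$. $\Box$

## 6 Conclusion

The limit from above is settled by the first-order term and is approached at a polynomial rate. The limit from below can require linearly many terms, and it can stay far from the $L_p$ regression until $p$ is exponentially close to 1. A polynomial-time algorithm for even a rough approximation on linear orders would give one for LOGSIGN, and hence an exact one for all dags.

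For $L_\infty$ such difficulties are avoided by replacing the limit with a lexical rule. The same replacement is asserted in [12] for $p\nearrow0$, but it fails there. On that paper's data $11,8,5,2,0$, the lexical rule selects 2. The sum of the $p$th powers of the four nonzero errors is $4+p\ln\prod e_v+O(p^2)$, and the product is 270 at 5 and 324 at 2. Since the sum is minimized for $p>0$ and maximized for $p<0$, the value 5 beats 2 from either side. The argument in [12] applies instead to $p\to-\infty$.

Some questions remain. Is LOGSIGN solvable in polynomial time? Does $1-p\le(nhW)^{-O(n)}$ suffice at every depth? How large can the depth of a weighted multiset of $n$ integers be? Lemma 2 below gives $\Omega(\log n)$, while linear orders attain $\Theta(n)$.

## Appendix

Here we show that even the bound $K(h)=O(\log h)$ implies (H), and that medians alone suffice for this. The proof uses the dimension count familiar from the construction of auxiliary functions in transcendence theory. Roy [11] gave a different reformulation of Schanuel's conjecture in terms of auxiliary polynomials.

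**Lemma 2.** *Let $D=\sum_{m\le H}c_mm^p$ be nonzero and have order $k\ge1$. There is a weighted multiset of at most $H+2$ integers in $[1-H,H]$ whose depth is $k$.*

**Proof:** Let $t_m=\sum_{j\ge m}c_j$, so that $D(p)=\sum_m t_m(m^p-(m-1)^p)$. If $t_m>0$, place weight $t_m$ at $1-m$. If $t_m<0$, place weight $-t_m$ at $m$. Then $E_p(1)-E_p(0)=D(p)$.

Now add weight $B=1+H\sum|t_m|$ at both 0 and 1. This leaves the difference unchanged. We have $E_1(0)<2B$, while every integer other than 0 and 1 has $L_1$ error at least $2B$. Hence $C_0=\cdots=C_{k-1}=\{0,1\}$, and $C_k$ has one element. $\Box$

In particular, taking $D=(2-2^p)^k$ shows that a weighted median of integers in $[0,h]$ can have depth $\lfloor\log_2h\rfloor-1$.

**Theorem 6.** *If a nonzero homogeneous rational polynomial vanishes at the logarithms of $r\ge2$ distinct primes, then $K(h)=\Omega\bigl((\log h)^{r/(r-1)}\bigr)$, even for multisets. The implied constant depends on the primes and the polynomial.*

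**Proof:** Let the primes be $q_1,\ldots,q_r$, and let the polynomial have degree $d$. Let $N_j\le(j+1)^{r-1}$ be the number of monomials of degree $j$ in $r$ variables, with $N_j=0$ for $j<0$. Let $V_j\subset\mathbb R$ be the rational span of the values of these monomials at $(\ln q_1,\ldots,\ln q_r)$.

Every multiple of the polynomial vanishes at this point, so $\dim V_j\le N_j-N_{j-d}$. Summing gives
$$\sum_{j<k}\dim V_j\le d\,k^{r-1}.$$

For a positive integer $L$, put $H=(q_1\cdots q_r)^{L-1}$ and consider $D(p)=\sum_{m\mid H}c_mm^p$. It has $L^r$ coefficients, and $D^{(j)}(1)\in V_j$. Requiring these derivatives to vanish for all $j<k$ therefore imposes at most $dk^{r-1}$ rational linear conditions.

If $dk^{r-1}<L^r$ there is a nonzero integer solution, and Lemma 2 gives $K(2H)\ge k$ after a translation. We may take $k=\Omega(L^{r/(r-1)})$. Choosing the largest $L$ with $2H\le h$ gives $L=\Theta(\log h)$, which proves the theorem. $\Box$
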